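# On the form and uniqueness of uniformly predictive matching priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A *uniformly predictive matching prior* (UPMP) is one whose predictive quantiles have no $O(n^{-1})$ coverage error at any level $\alpha$. It was shown in [*IMS Collections* **3** (2008) 46–59] that a regular model, with any number of parameters, has at most one UPMP, and that its logarithmic gradient differs from that of Jeffreys' prior by an explicit integral. We give a shorter proof. The level $\alpha$ is eliminated at the first step, after which the formula is the integral of a single pointwise identity on the sample space.

## Contents

1. Introduction
2. Review of the predictive matching equation
3. UPMPs: form and uniqueness
4. Discussion

## 1. Introduction

A Bayesian prediction limit is also useful to a frequentist when its posterior probability agrees with its coverage probability. In transformation models the right Haar prior makes this agreement exact for invariant regions [3]. For general regular models, Datta, Mukerjee, Ghosh and Sweeting [1] calculated the $O(n^{-1})$ discrepancy between the two probabilities. They also showed that, for a scalar parameter, only Jeffreys' prior can remove it for all quantiles at once.

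The multiparameter case was settled by Sweeting [4, Theorem 3.2], who proved that a UPMP for quantiles is unique and determined its form. We know of no other proof of this result. The argument in [4] rewrites Fisher's information as an integral over the level $\alpha$, and expresses the gradients of the log-UPMP and of the log-Jeffreys prior as further integrals over $\alpha$. Their difference involves an antisymmetrised mixed derivative of tail integrals with a moving endpoint. This has to be evaluated, carried back to the sample space and then rearranged.

The purpose of this note is to show that the passage through the $\alpha$ scale can be omitted. Every point $x$ of the support is a quantile, so matching at all levels is an equation holding for all $x$. With $x$ held fixed, the second derivatives that arise are those of the density itself. These are symmetric, and they cancel. Section 2 gives the notation and assumptions, Section 3 contains the proof and some consequences, and Section 4 compares the two arguments.

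## 2. Review of the predictive matching equation

Let $X_1,X_2,\ldots$ be independent real observations with density $f(x;\theta)$ and distribution function $F(x;\theta)$, where $\theta$ lies in an open set $\Omega\subset\mathbb R^p$. Put $l=\log f$ and $\partial_s=\partial/\partial\theta_s$. Subscripts on $F$, $f$ and $l$ denote derivatives in $\theta$, a prime denotes $\partial/\partial x$, and repeated indices are summed. Fisher's information is
$$
g_{st}=\int\gamma_{st}\,dx,\qquad\text{where}\quad\gamma_{st}=f_sf_t/f .
$$
It is assumed non-singular, with inverse $(g^{st})$. Priors $\pi$ are positive and differentiable. We write $\lambda=\log\pi$, and $\lambda^J=\frac12\log|g|$ for the logarithm of Jeffreys' prior. Two priors are identified if their ratio is constant (on each component of $\Omega$).

The regularity conditions are not listed in [4]. We use only the following standard ones.

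**(R1)** The support is an open interval $I$, free of $\theta$, on which $f>0$. The functions $F$, $F_s$ and $l_s$ are continuously differentiable on $I\times\Omega$.

**(R2)** The integrals defining $F$, $1-F$ and $g$ may be differentiated once in $\theta$ under the integral sign, and the scores $l_s$ have finite third absolute moments.

By (R1) and Schwarz's theorem, $F_s'=f_s$ and $F_{st}'=f_{st}=f_{ts}$. By (R2), $F_s(x)=\int_{-\infty}^xf_s=-\int_x^\infty f_s$, so $F_s\to0$ at both ends of $I$.

For $0<\alpha<1$ define $q=q(\theta,\alpha)$ by $F(q;\theta)=1-\alpha$, and let
$$
\mu_t(\theta,\alpha)=\int_q^\infty f_t(u;\theta)\,du=-F_t(q;\theta).\tag{2.1}
$$
Following [4], we call $\pi$ a UPMP for quantile matching if
$$
\partial_s\{\pi(\theta)\,g^{st}(\theta)\,\mu_t(\theta,\alpha)\}=0\qquad\text{for all }\theta\in\Omega,\ 0<\alpha<1.\tag{2.2}
$$
The definition comes from the expansion in [1]: the probability under $\theta$ that $X_{n+1}$ exceeds the $1-\alpha$ posterior predictive quantile based on $X_1,\ldots,X_n$ is $\alpha-(n\pi)^{-1}\partial_s(\pi g^{st}\mu_t)+o(n^{-1})$. Our proof starts from (2.2) and uses no result of [1] or [4].

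## 3. UPMPs: form and uniqueness

Let
$$
h_r=g^{st}\int_I(F_sl_r-F_rl_s)\,l_t'\,dx .\tag{3.1}
$$
As in [4], formula (3.2) below presupposes that these integrals exist. Improper convergence is enough.

**Theorem 3.1** (Sweeting [4, Theorem 3.2]). *There is at most one UPMP for quantile matching. When it exists, its logarithm satisfies*
$$
\partial_r\lambda=\partial_r\lambda^J+h_r,\qquad r=1,\ldots,p.\tag{3.2}
$$

*Proof.* Write $w^s=g^{st}l_t$ and $Q=g^{st}l_sl_t$. Since $\partial_sq=-F_s/f$ and $q$ runs through $I$ as $\alpha$ varies, (2.1) and the chain rule turn (2.2) into
$$
\partial_s(\pi g^{st}F_t)=\pi F_sw^s\qquad\text{on }I\times\Omega.\tag{3.3}
$$
Here and for the rest of the proof, $\partial_s$ is taken with $x$ fixed. Differentiate (3.3) in $x$, using $g^{st}f_t=fw^s$, and cancel $\pi f_sw^s$ from both sides to get
$$
f\,\partial_s(\pi w^s)=\pi F_s\,(w^s)'.\tag{3.4}
$$
This already gives uniqueness. On division by $\pi f$ it determines $w^s\partial_s\lambda$, and the $w^s$ are linearly independent functions of $x$ because $g$ is non-singular.

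Now apply the product rule twice:
$$
\begin{aligned}
\pi^{-1}\partial_s(\pi g^{st}\gamma_{tr})&=w^sf_{rs}+F_sl_r\,(w^s)',\\
\tfrac12g^{st}\partial_r\gamma_{st}&=w^sf_{rs}-\tfrac12f_rQ .
\end{aligned}
$$
The first line uses $g^{st}\gamma_{tr}=w^sf_r$ and (3.4), and the second uses only $\gamma_{st}=f_sf_t/f$. Subtracting, and noting that $(F_rQ)'=f_rQ+2F_rl_s(w^s)'$, we obtain
$$
\pi^{-1}\partial_s(\pi g^{st}\gamma_{tr})-\tfrac12g^{st}\partial_r\gamma_{st}
=(F_sl_r-F_rl_s)(w^s)'+\tfrac12(F_rQ)'.\tag{3.5}
$$
Integrate over $I$. On the left this replaces $\gamma$ by $g$, leaving
$$
\pi^{-1}\partial_r\pi-\tfrac12g^{st}\partial_rg_{st}=\partial_r\lambda-\partial_r\lambda^J
$$
by the formula $\partial_r\log|g|=g^{st}\partial_rg_{st}$. The first term on the right integrates to $h_r$.

It remains to see that $F_rQ\to0$ at each end of $I$. A finite limit exists, since the other terms of (3.5) have convergent integrals. Also $f_rQ$ is integrable, by (R2). If the limit were non-zero, then $(\log|F_r|)'=f_rQ/(F_rQ)$ would be integrable near that end, contradicting $F_r\to0$. □

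When $p=1$ the integrand in (3.1) vanishes, and we recover the result of [1] on Jeffreys' prior.

The first step of the proof also provides a test for matching that involves no quantiles. Since $F_sw^s=g^{st}F_tl_s$, equation (3.3) shows that $\pi$ is a UPMP if and only if
$$
\partial_s\left(\pi g^{st}F_t/f\right)=0\qquad\text{for every fixed }x\in I.\tag{3.6}
$$
For example, if $p=1$ and $\Omega$ is an interval, a UPMP can exist only when $F_1/f$ is a function of $\theta$ times a function of $x$. This is the factorisation that appears in Lindley's comparison of fiducial and posterior distributions [2].

**Example 1.** In the location-scale model $F(x;\theta)=F^*\{(x-\theta_1)/\theta_2\}$, treated in [1] and [4], we have $F_1/f=-1$, $F_2/f=-(x-\theta_1)/\theta_2$ and $g^{st}=\theta_2^2c^{st}$ for a constant symmetric matrix $c$. With $\pi=\theta_2^{-1}$,
$$
\pi g^{st}F_t/f=-c^{s1}\theta_2-c^{s2}(x-\theta_1).
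$$
The divergence is $c^{12}-c^{21}=0$. Hence $\theta_2^{-1}$ is a UPMP, and by Theorem 3.1 it is the only one.

More generally, suppose that $\Omega$ is a Lie group acting on $I$ by increasing bijections, with $F(ax;a\theta)=F(x;\theta)$ for all $a\in\Omega$. Then $q(a\theta,\alpha)=a\,q(\theta,\alpha)$, so the form $\mu_t\,d\theta_t$ is left-invariant, as is the metric $g$. The vector field $g^{st}\mu_t$ is therefore left-invariant, a fact also used in the Appendix of [4]. The flow of such a field consists of right translations, which preserve right Haar measure. By Liouville's theorem the field has zero divergence with respect to that measure, which is (2.2). We thus recover the conclusion of [4] that in these models the right Haar prior is the unique UPMP.

## 4. Discussion

The theorem is Sweeting's, and two ingredients of his proof are retained: pairing the differentiated matching equation with the scores, and differentiating $\log|g|$. The following steps of [4] are no longer needed:

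- the representation of Fisher's information as an integral over $\alpha$ [4, (3.5)], and the resulting $\alpha$-integrals for $\partial_r\lambda$ and $\partial_r\lambda^J$;
- the evaluation of $\partial(\partial_r\mu_s-\partial_s\mu_r)/\partial\alpha$ in [4, (3.7)];
- the change of variables back to the sample space, and the intermediate formula [4, (3.8)].

They are replaced by the two applications of the product rule that give (3.5). In that identity the integrand of $h_r$ appears directly, up to an exact derivative. The identity also says more than (3.2), since it holds at each $x$ before integration.

The third moments in (R2) serve only to prove that the boundary term $\int_I(F_rQ)'\,dx$ is zero. The original argument relies on the same fact. At $x=q$ we have
$$
f\,\partial_r\{l_s(q;\theta)\,l_t(q;\theta)\}=\partial_r\gamma_{st}-(F_rl_sl_t)',
$$
with $\alpha$ fixed on the left and $x$ fixed on the right. Thus, in a regular model, differentiating $g$ under the integral sign on the $\alpha$ scale, as is done in [4], amounts to assuming that $\int_I(F_rl_sl_t)'\,dx=0$. If that assumption is granted, both the moment condition and the last paragraph of our proof can be dropped.

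We have not treated highest predictive density regions, for which [4, Theorem 4.1] gives a separate, conditional uniqueness result by a short linear algebra argument. There a level corresponds to a contour of the density rather than to a single point, so the reduction to (3.3) is not available.

## References

[1] Datta, G. S., Mukerjee, R., Ghosh, M. and Sweeting, T. J. (2000). Bayesian prediction with approximate frequentist validity. *Ann. Statist.* **28** 1414–1426.

[2] Lindley, D. V. (1958). Fiducial distributions and Bayes' theorem. *J. Roy. Statist. Soc. Ser. B* **20** 102–107.

[3] Severini, T. A., Mukerjee, R. and Ghosh, M. (2002). On an exact probability matching property of right-invariant priors. *Biometrika* **89** 952–957.

[4] Sweeting, T. J. (2008). On predictive probability matching priors. In *Pushing the Limits of Contemporary Statistics: Contributions in Honor of Jayanta K. Ghosh*. IMS Collections **3** 46–59. arXiv:0805.3073.
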